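\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}^3}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dirac}{\boldsymbol{\delta}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Rp}{\mathrm{Res}_{pde}}
\newcommand{\Ri}{\mathrm{Res}_{ini}}

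\begin{document}

\title[Spurious heat sources of weighted PINN losses]{A Classification of the Spurious Heat Sources Admitted by Weighted $L^2$ PINN Losses for the BGK Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Approximate solutions of the Bhatnagar--Gross--Krook (BGK) model can have a vanishing $L^2$ residual without approaching the true solution. We ask what they approach instead. On the torus, every such sequence in the usual ansatz space has a subsequence converging to a BGK flow with a nonnegative heat source. For any velocity weight growing more slowly than every Gaussian, we determine exactly which sources occur. The weight $1+\alpha|v|^\beta$ has three thresholds. The source is arbitrary for $\beta\le 5/2$, a sum of nonnegative plane waves for $5/2<\beta\le3$, constant in space for $3<\beta\le7/2$, and zero for $\beta>7/2$. We also show that one inequality on the terminal total energy makes the unweighted loss reliable, and we find the optimal error bounds.
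\end{abstract}
\maketitle

\section{Introduction}

The BGK model \cite{BGK} describes a rarefied gas whose velocity distribution relaxes to the Maxwellian with the same mass, momentum and energy. Its high dimension has motivated the use of physics-informed neural networks (PINNs) \cite{RPK,Oh}, which minimize a norm of the residual. Whether a small residual implies a small error depends on the equation and on the norm \cite{Wang}.

Ko, Son, Cho and Lee \cite{KSCL} studied this issue for the BGK model. They gave two spatially homogeneous examples in which a few fast particles corrupt the temperature while the standard $L^2$ loss tends to zero. They also proved that the loss with a velocity weight $w$ controls the error if
\begin{equation}\label{eq:kscl}
\int_{\R^3}\frac{\jb{v}^4}{w(v)^2}\,dv<\infty,\qquad \jb v=(1+|v|^2)^{1/2},
\end{equation}
and $w$ does not grow too fast. For $w=1+\alpha|v|^\beta$ with $\alpha>0$, this means $\beta>7/2$. Their examples have vanishing weighted loss only for $\beta<2$. Roohi \cite{R1,R2} has since examined the effect of tails and weights on higher moments in shock computations. These works do not describe the error left by a weight that is too weak. We therefore ask:
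\begin{center}
\textbf{``When the loss tends to zero, which equation does the limit solve?''}
\end{center}

We show that the limit conserves mass and momentum, while its energy balance acquires a source $\theta(t,x)\ge0$. The possible shapes of $\theta$ are governed by resonances of free transport on the torus. For a subspace $V\subset\R^3$ spanned by integer vectors, with orthogonal projection $P_V$, put
\begin{equation}\label{eq:J}
J_V(w)=\int_{\R^3}\frac{\jb v^4}{w(v)^2\,\jb{P_Vv}^2}\,dv .
\end{equation}
Our main result is that \emph{a bounded source occurs if and only if it is a sum of nonnegative functions, each having its spatial frequencies in a subspace $V$ with $J_V(w)=\infty$.} For $w=1+\alpha|v|^\beta$ this gives the following table.
\begin{center}
\begin{tabular}{ll}
\toprule
Exponent & Sources that the loss does not detect\\
\midrule
$0\le\beta\le5/2$ & every bounded $\theta(t,x)\ge0$\\
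$5/2<\beta\le3$ & bounded sums $\sum_{k\in\Z^3}\theta_k(t,k\cdot x)$ with every $\theta_k\ge0$\\
$3<\beta\le7/2$ & every bounded $\theta(t)\ge0$\\
$\beta>7/2$ & only $\theta=0$\\
\bottomrule
\end{tabular}
\end{center}
The last row is the result of \cite{KSCL}.

Several ideas that we use come from earlier work. The fast-particle perturbation is due to \cite{KSCL}. For the homogeneous Boltzmann equation, energy entering from infinite velocity appears in Lu--Wennberg \cite{LW} and Heydecker \cite{Hey}, and energy conservation restores uniqueness by Mischler--Wennberg \cite{MW}. Our decomposition over rational subspaces is modelled on the description of semiclassical measures on the torus by Anantharaman--Maci\`a \cite{AM}. Adding conservation terms to a PINN loss is also an existing idea: see Hwang--Son \cite{HS} for kinetic equations, and Lee \cite{Lee} for a study of integral constraints.

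Our contributions are the following.
\begin{itemize}
\item We realize every source of the above form by smooth nonnegative approximations with vanishing loss (Theorem~\ref{thm:real}).
\item We prove that sequences with vanishing loss are compact and that no other source occurs (Theorem~\ref{thm:class}). The weight need not be radial or monotone. In particular, \eqref{eq:kscl} is necessary for convergence.
\item If the unweighted loss is at most $\delta^2$ and the terminal energy exceeds the initial energy by at most $\eta$, we bound the $L^2$ error by $C(\eta+\delta|\log\delta|^{7/4})^{5/8}$ (Theorem~\ref{thm:energy}). This bound is optimal (Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Preliminaries}

\subsection{The BGK Model}
Let $\Tor=\R^3/\Z^3$ and $Q=(0,\cT)\times\Tor$. A norm without a subscript is that of $L^2(\Tor\times\R^3)$. The moments and the total energy of $g$ are
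\[
m_g=(\rho_g,\rho_gu_g,E_g)=\int_{\R^3}(1,v,|v|^2)\,g\,dv,\qquad \cE(g)=\int_{\Tor}E_g\,dx .
\]
The temperature is defined by $E=\rho|u|^2+3\rho T$. On the open convex set $\cO=\{m=(\rho,\rho u,E):\rho>0,\ T>0\}$ let
\[
\cM(m)(v)=\rho\,(2\pi T)^{-3/2}e^{-|v-u|^2/(2T)},\qquad \cM[g]=\cM(m_g).
\]
For $m,m'$ in a compact subset of $\cO$, the mean value theorem on its convex hull gives
\begin{equation}\label{eq:lip}
\cM(m)+|\nabla_v\cM(m)|\le Ce^{-c|v|^2},\qquad |\cM(m)-\cM(m')|\le Ce^{-c|v|^2}|m-m'| .
\end{equation}
We take the Knudsen number to be one and consider
\begin{equation}\label{eq:bgk}
\partial_tf+v\cdot\nabla_xf=\cM[f]-f,\qquad f(0)=f_0 .
\end{equation}
Throughout, $f_0$ is a Borel function such that, for some $A_0,a_0,c_0>0$,
\begin{equation}\label{eq:data}
0\le f_0\le A_0e^{-a_0|v|^2},\qquad \int_{\R^3}f_0(x-tv,v)\,dv\ge c_0\quad\text{on }\overline Q .
\end{equation}
This includes every local Maxwellian with moments in a compact subset of $\cO$.

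\subsection{The Weighted PINN Loss}
A \emph{weight} is a measurable function $w\ge1$ with $we^{-c|v|^2}\in L^2(\R^3)$ for every $c>0$. The residuals and the loss are
\begin{gather*}
\Rp(\tilde f)=\partial_t\tilde f+v\cdot\nabla_x\tilde f+\tilde f-\cM[\tilde f],\qquad \Ri(\tilde f)=\tilde f(0)-f_0,\\
\cL_w(\tilde f)=\|w\,\Rp(\tilde f)\|^2_{L^2_{t,x,v}}+\|w\,\Ri(\tilde f)\|^2 .
\end{gather*}
The standard loss is $\cL_1$. We impose periodicity exactly; Remark~\ref{rem:bc} treats a boundary penalty.

\begin{definition}[Ansatz space]
For $M\ge1$, let $\cX_M$ consist of the nonnegative $\tilde f\in C^1(\overline Q;L^1(\jb v^2dv)\cap L^2_v)$ such that
\begin{equation}\label{eq:ansatz}
\rho_{\tilde f}\ge 1/M,\qquad \rho_{\tilde f}+E_{\tilde f}\le M,\qquad \|\tilde f\|_{L^2_v}\le M\qquad\text{on }\overline Q.
\end{equation}
A \emph{vanishing sequence} is a sequence $(f_n)$ in one fixed $\cX_M$ with $\cL_w(f_n)\to0$.
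\end{definition}

By Chebyshev's inequality, any $g\ge0$ with moments in $\cO$ satisfies
\begin{equation}\label{eq:cheb}
\rho\le2\int_{|v-u|^2\le6T}g\,dv .
\end{equation}
Hence \eqref{eq:ansatz} implies $\rho\le CMT^{3/4}$, and it confines the moments to a compact subset of $\cO$. Up to relabelling constants, $\cX_M$ is thus the periodic part of the ansatz space of \cite{KSCL}.

The solution of $\partial_tg+v\cdot\nabla_xg+g=F$ with $g(0)=\varphi$ is
\[
\cD[\varphi,F](t,x,v)=e^{-t}\varphi(x-tv,v)+\int_0^te^{s-t}F(s,x-(t-s)v,v)\,ds,
\]
and it satisfies
\begin{equation}\label{eq:duh}
\sup_{t\le\cT}\|w\,\cD[\varphi,F](t)\|\le\|w\varphi\|+\sqrt{\cT}\,\|wF\|_{L^2_{t,x,v}} .
\end{equation}

We use the basic theorem on Young measures \cite{Tar}. A sequence of measurable maps $z_n$ from $Q$ into a compact set $Z\subset\R^l$ has a subsequence that \emph{generates} a measurable family $(\nu_{t,x})$ of probability measures on $Z$. This means that $\Phi(t,x,z_n)\rightharpoonup\int\Phi(t,x,z)\,\nu_{t,x}(dz)$ weakly-$*$ for every bounded $\Phi$ that is measurable in $(t,x)$ and continuous in $z$. Conversely, every such family is generated by a sequence with values in $Z$. The same holds with $(0,\cT)$ in place of $Q$.

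\subsection{The Heated BGK Model}
Let $\ee=(0,\mathbf 0,1)$, so that adding $s\ee$ to the moments raises the temperature by $s/(3\rho)$. Given a Borel family $\nu=(\nu_{t,x})$ of probability measures on a bounded interval $[0,\Theta]$, consider
\begin{equation}\label{eq:heated}
\partial_tg+v\cdot\nabla_xg=\cM_\nu[g]-g,\qquad g(0)=f_0,\qquad \cM_\nu[g]:=\int\cM(m_g+s\ee)\,\nu_{t,x}(ds).
\end{equation}
A \emph{solution} is a function with moments in a compact subset of $\cO$ such that $g=\cD[f_0,\cM_\nu[g]]$. We call $\theta(t,x)=\int s\,\nu_{t,x}(ds)$ the \emph{heat source}. Indeed, a solution has Gaussian decay, conserves mass and momentum locally, and satisfies
\begin{equation}\label{eq:balance}
\partial_tE_g+\nabla_x\cdot\int v|v|^2g\,dv=\theta,\qquad \cE(g(t))=\cE(f_0)+\int_0^t\!\!\int_{\Tor}\theta\,dx\,ds .
\end{equation}

\begin{proposition}\label{prop:wp}
Problem \eqref{eq:heated} has a unique solution $g_\nu$. Its moments lie in a compact subset of $\cO$ that depends only on $\cT,\Theta,A_0,a_0,c_0$.
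\end{proposition}

\begin{proof}
We follow Perthame--Pulvirenti \cite{PP}. Let $\cN(g)=\sup_{x,v}\jb v^6g$. We first check their bound
\begin{equation}\label{eq:pp}
\rho T^{-3/2}\jb u^6+\rho T^{3/2}\le C\cN(g).
\end{equation}
If $|u|^2\ge24T$, then $|v|\ge|u|/2$ in \eqref{eq:cheb}. Thus $\rho\le CT^{3/2}\jb u^{-6}\cN(g)$, which gives \eqref{eq:pp}. If $|u|^2<24T$, it suffices to bound $\rho T^{-3/2}$ and $\rho T^{3/2}$. The first is bounded by \eqref{eq:cheb}. For the second, splitting at $|v|^2=T$ gives $3\rho T\le E\le\rho T+4\pi T^{-1/2}\cN(g)$.

Define $g^0=\cD[f_0,0]$ and $g^{j+1}=\cD[f_0,\cM_\nu[g^j]]$. Every iterate has $\rho\ge c_0e^{-\cT}$. By \eqref{eq:pp}, for $0\le s\le\Theta$,
\[
\jb v^6\cM(m_{g^j}+s\ee)\le C\rho T^{-3/2}\jb u^6+C\rho\,(T+\Theta/\rho)^{3/2}\le B\,(\cN(g^j)+1),
\]
with $B=B(\cT,\Theta,c_0)$. Induction gives $\cN(g^j(t))+1\le(\cN(f_0)+1)e^{Bt}$, so the iterates satisfy \eqref{eq:ansatz} uniformly. Then \eqref{eq:lip} yields
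\[
\|(m_{g^{j+1}}-m_{g^j})(t)\|_{L^\infty_x}\le C\int_0^t\|(m_{g^j}-m_{g^{j-1}})(s)\|_{L^\infty_x}\,ds .
\]
Hence the moments converge uniformly and $g^j$ converges to a solution. The same inequality for two solutions gives uniqueness.
\end{proof}

We write $g_\theta$ when $\nu_{t,x}$ is the Dirac mass $\dirac_{\theta(t,x)}$. The case $\theta=0$ is the exact solution $f$ of \eqref{eq:bgk}. By \eqref{eq:balance}, $g_\nu$ determines its heat source, and $g_\nu=f$ if and only if that source vanishes.

\section{Spurious Limits of the Weighted PINN Loss}

Call a subspace of $\R^3$ \emph{rational} if it is spanned by integer vectors; this includes $\{0\}$. A function on $Q$ has \emph{spectrum in $V$} if its Fourier coefficients in $x$ vanish at all $k\in\Z^3\setminus V$. For rational $V$, this is the same as invariance under translations by $V^\perp$.

\begin{definition}[Undetected sources]
Let $\cR_w$ be the set of rational subspaces $V$ with $J_V(w)=\infty$. Let $\cC_w$ be the set of $\theta\in L^\infty(Q)$ that can be written almost everywhere as
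\[
\theta=\sum_{V\in\cR_w}\theta_V,\qquad\text{where $\theta_V\ge0$ has spectrum in $V$.}
\]
If $\cR_w$ is empty, then $\cC_w=\{0\}$.
\end{definition}

The set $\cR_w$ is countable. It is closed under passing to rational subspaces, because $W\subset V$ implies $J_W\ge J_V$. It is empty exactly when \eqref{eq:kscl} holds.

A profile with spectrum in $V$ is transported only by the component $P_Vv$ of the velocity. The next lemma stores a unit of energy at velocities where this transport costs little.

\begin{lemma}\label{lem:K}
Let $V\in\cR_w$ and $0<\varepsilon<1$. There is a nonnegative $K_{V,\varepsilon}\in C_c^\infty(\{|v|>1/\varepsilon\})$ with
\[
\int|v|^2K_{V,\varepsilon}\,dv=1,\qquad\|w\jb{P_Vv}K_{V,\varepsilon}\|_{L^2_v}\le\varepsilon .
\]
In particular, $|m_{K_{V,\varepsilon}}-\ee|\le2\varepsilon$.
\end{lemma}

\begin{proof}
Since $J_V=\infty$, there is a shell $B=\{2/\varepsilon<|v|<R\}$ with $I:=\int_B|v|^4w^{-2}\jb{P_Vv}^{-2}dv>\varepsilon^{-2}$. The bounded function $I^{-1}\mathbf 1_B|v|^2w^{-2}\jb{P_Vv}^{-2}$ has energy $1$ and weighted norm $I^{-1/2}<\varepsilon$. Mollify it and renormalize the energy. The weighted norms converge by dominated convergence, since $w\in L^2_{\rm loc}$.
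\end{proof}

\begin{theorem}[Realization of sources]\label{thm:real}
Let $\theta\in\cC_w$ with $\theta\le\Theta$. There are $M=M(\cT,\Theta,A_0,a_0,c_0)$ and smooth $f_n\in\cX_M$, compactly supported in $v$, such that
\[
\cL_w(f_n)\to0,\qquad\sup_{t\le\cT}\|w(f_n-g_\theta)(t)\|\to0,\qquad m_{f_n}\to m_{g_\theta}+\theta\ee\ \text{ in }L^2(Q).
\]
If $\theta$ vanishes for $t$ near $\cT$, then also $\cE(f_n(\cT))\to\cE(g_\theta(\cT))$.
\end{theorem}

\begin{proof}
Put $F=\cM(m_{g_\theta}+\theta\ee)$, extended by zero in time. Mollify $f_0$ and $F$ in all their variables at scale $1/n$, and cut them off smoothly at $|v|\simeq n$. The resulting functions $f_{0,n},F_n\ge0$ have a common Gaussian bound. By dominated convergence they tend to $f_0,F$ in the weighted $L^2$ norms.

Let $g_n=\cD[f_{0,n},F_n]$. By \eqref{eq:duh}, $\sup_t\|w(g_n-g_\theta)(t)\|\to0$. The Gaussian bound then gives $m_{g_n}\to m_{g_\theta}$ in $L^2_x$, uniformly in $t$. The lower bound in \eqref{eq:data} is invariant under translations in $(x,v)$, hence under mollification. Therefore $\rho_{g_n}\ge c_0e^{-\cT}/2$ for large $n$.

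Next keep the first $n$ terms of $\theta=\sum\theta_V$, extend them by zero in time, and mollify at scale $1/n$. This gives smooth $\theta_{n,V}\ge0$ with spectrum in $V$, whose sum is at most $\Theta$ and tends to $\theta$ in $L^2(Q)$. Choose $\varepsilon_n$ so that $\varepsilon_n(1+\sum_V\|\theta_{n,V}\|_{C^1})\to0$, and set
\[
f_n=g_n+\sum_V\theta_{n,V}(t,x)\,K_{V,\varepsilon_n}(v).
\]
By Lemma~\ref{lem:K}, $f_n\in\cX_M$ for large $n$, with $M$ as stated, and $f_n$ and $m_{f_n}$ have the asserted limits. The weighted initial residual tends to zero. Since $\nabla_x\theta_{n,V}\in V$,
\[
\Rp(f_n)=(F_n-F)+(F-\cM[f_n])+\sum_V\big(\partial_t\theta_{n,V}+P_Vv\cdot\nabla_x\theta_{n,V}+\theta_{n,V}\big)K_{V,\varepsilon_n}.
\]
In the weighted norm, the first term tends to zero by construction, the second by \eqref{eq:lip}, and the third by the choice of $\varepsilon_n$. Finally, if $\theta$ vanishes near $\cT$, then $f_n(\cT)=g_n(\cT)$ for large $n$.
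\end{proof}

\section{Classification of the Heat Sources}

We now prove the converse of Theorem~\ref{thm:real}. Constants may depend on $M$, $\cT$ and the constants in \eqref{eq:data}. The first lemma separates an approximation into a Gaussian part and an almost nonnegative remainder. We write $h_-=\max(-h,0)$.

\begin{lemma}[Splitting]\label{lem:split}
Let $\tilde f\in\cX_M$ satisfy $\cL_w(\tilde f)\le\delta^2$ with $0<\delta\le1/2$. Then $\tilde f=G+h$, where
\[
G=\cD[f_0,\cM[\tilde f]],\qquad h=\cD[\Ri(\tilde f),\Rp(\tilde f)].
\]
We have $0\le G\le Ce^{-c|v|^2}$ and $\int\jb v^2|h|\,dv\le C$. Moreover, for every $t$,
\[
\|wh(t)\|\le C\delta,\qquad\|\jb vh(t)\|_{L^1_{x,v}}\le C\delta^{2/7},\qquad\|\jb v^2h_-(t)\|_{L^1_{x,v}}\le C\delta|\log\delta|^{7/4}.
\]
\end{lemma}

\begin{proof}
The splitting is Duhamel's formula. The bounds on $G$, $\int\jb v^2|h|\,dv$ and $\|wh\|$ follow from \eqref{eq:lip}, \eqref{eq:ansatz} and \eqref{eq:duh}. Since $\tilde f\ge0$, we have $h_-\le G$. Applying Cauchy--Schwarz on $\{|v|\le R\}$, with $R\ge1$, gives
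\[
\|\jb vh(t)\|_{L^1_{x,v}}\le CR^{5/2}\delta+C/R,\qquad\|\jb v^2h_-(t)\|_{L^1_{x,v}}\le CR^{7/2}\delta+Ce^{-cR^2/2}.
\]
Take $R=\delta^{-2/7}$ in the first estimate, and $R^2$ a large multiple of $|\log\delta|$ in the second.
\end{proof}

The second lemma is a form of the classical smoothing property of the X-ray transform.

\begin{lemma}\label{lem:xray}
Fix $c>0$. For $a\in L^\infty(Q)$ and $t\le\cT$ let $X_ta(x,v)=e^{-c|v|^2}\int_0^ta(s,x-(t-s)v)\,ds$. Then
\[
\|X_ta\|\le C\|a\|_{L^\infty(Q)}^{3/8}\|a\|_{L^1(Q)}^{5/8}.
\]
If $a_n\rightharpoonup0$ weakly-$*$ in $L^\infty(Q)$, then $\|X_ta_n\|\to0$.
\end{lemma}

\begin{proof}
Set $a=0$ outside $(0,t)\times\Tor$. Expanding the square and changing variables gives
\[
\|X_ta\|^2=\int a\,(\kappa*a)\,ds\,dx,\qquad\kappa(\tau,y)=\mathbf 1_{|\tau|\le\cT}\,|\tau|^{-3}\sum_{l\in\Z^3}e^{-2c|y+l|^2/\tau^2}.
\]
The term with index $l$ is at most $C|\tau|(|\tau|+|y+l|)^{-4}$. Hence $\kappa\le C(|\tau|+|y|)^{-3}$ for $y\in[-\frac12,\frac12]^3$. Splitting the convolution at $|\tau|+|y|=r$, we obtain
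\[
\|X_ta\|^2\le C\|a\|_{L^1}\big(r\|a\|_{L^\infty}+r^{-3}\|a\|_{L^1}\big).
\]
The choice $r^4=\|a\|_{L^1}/\|a\|_{L^\infty}$ proves the estimate. Since $\kappa\in L^1$, weak-$*$ convergence makes $\kappa*a_n$ tend to zero pointwise and boundedly. This proves the last assertion.
\end{proof}

The third lemma is the key step. It assigns to each velocity a subspace in $\cR_w$ so that the loss controls all remaining frequencies at that velocity.

\begin{lemma}[Resonant partition]\label{lem:part}
Suppose that $\cR_w\ne\emptyset$, and let $S\subset\Z^3$ be finite. There is a finite measurable partition of $\R^3$ into sets $A_V$, indexed by elements $V$ of $\cR_w$, such that
\begin{equation}\label{eq:part}
\int_{A_V}\frac{\jb v^4}{w^2\jb{k\cdot v}^2}\,dv<\infty\qquad\text{for every }k\in S\setminus V .
\end{equation}
\end{lemma}

\begin{proof}
Given $v$, put $V_0=\{0\}\in\cR_w$. As long as $S\not\subset V_{j-1}$, let $k_j$ minimize $|k\cdot v|$ over $S\setminus V_{j-1}$, and put $V_j=V_{j-1}+\R k_j$. Ties are broken by a fixed ordering of $S$. The numbers $|k_j\cdot v|$ are nondecreasing in $j$. Assign $v$ to $A_V$, where $V$ is the last member of this chain that belongs to $\cR_w$.

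Let $v\in A_V$, with $V=V_{j-1}$, and let $k\in S\setminus V$. Then $V_j$ is defined and does not belong to $\cR_w$. The vectors $k_1,\dots,k_j$ form a basis of $V_j$, and only finitely many such bases arise. Therefore
\[
|P_{V_j}v|\le C_S\max_{i\le j}|k_i\cdot v|=C_S|k_j\cdot v|\le C_S|k\cdot v| .
\]
The integral in \eqref{eq:part} is thus at most a constant times $\sum_WJ_W(w)$, summed over the finitely many $W\notin\cR_w$ spanned by subsets of $S$. Each term is finite.
\end{proof}

\begin{theorem}[Classification of sources]\label{thm:class}
Let $(f_n)$ be a vanishing sequence for a weight $w$. There are a subsequence and a family $\nu$ as in \eqref{eq:heated} such that
\[
\|w(f_n-g_\nu)(t)\|\to0\qquad\text{for every }t\in[0,\cT],
\]
and the heat source $\theta$ of $\nu$ belongs to $\cC_w$. If the temperatures $T_{f_n}$ converge in $L^1(Q)$, then $g_\nu=g_\theta$.

Consequently, the heat sources of limits of vanishing sequences are exactly the elements of $\cC_w$.
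\end{theorem}

\begin{proof}
Write $f_n=G_n+h_n$ as in Lemma~\ref{lem:split}, and let $H_n=\int|v|^2h_n\,dv$. These functions are uniformly bounded, and $(H_n)_-\to0$ in $L^1(Q)$. Pass to a subsequence along which $m_{f_n}$ generates a Young measure $\lambda$ and $H_n$ generates a Young measure $\nu$. Then $\nu$ is supported in some $[0,\Theta]$, and $H_n\rightharpoonup\theta$.

\emph{Step 1: strong convergence.} Put $F=\int\cM(m)\,\lambda_{t,x}(dm)$, $g=\cD[f_0,F]$ and $F_n=\cM[f_n]-F$. Then $F_n(\cdot,v)\rightharpoonup0$ for each $v$, and $|F_n|+|\nabla_vF_n|\le Ce^{-c|v|^2}$. Given $\varepsilon>0$, we can therefore find finitely many disjoint cubes $I_l$ with centres $v_l$, and a function $b$, all independent of $n$, such that
\[
\Big|F_n-\sum_lF_n(\cdot,v_l)\mathbf 1_{I_l}(v)\Big|\le b(v),\qquad\|b\|_{L^2_v}\le\varepsilon .
\]
Apply Lemma~\ref{lem:xray} to each function $e^{s-t}F_n(s,x,v_l)$. It gives $\limsup\|(G_n-g)(t)\|\le\varepsilon$, so $G_n(t)\to g(t)$ in $L^2$. The Gaussian bound upgrades this to convergence in the weighted norm, and it gives $m_{G_n}\to m_g$ in $L^1(Q)$. Since $\|wh_n(t)\|\to0$, we obtain $\|w(f_n-g)(t)\|\to0$.

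\emph{Step 2: the limit equation.} The bounds $\cD[f_0,0]\le g\le Ce^{-c|v|^2}$ keep $m_g$ in a compact subset of $\cO$. By Lemma~\ref{lem:split},
\[
m_{f_n}-m_g-\max(H_n,0)\,\ee\to0\qquad\text{in }L^1(Q).
\]
Using \eqref{eq:lip} and passing to the weak limit, we find $F=\cM_\nu[g]$. Hence $g=g_\nu$. If $T_{f_n}$ converges strongly, then so do $E_{f_n}$ and $H_n$, and $\nu=\dirac_\theta$.

\emph{Step 3: finitely many frequencies.} If $\cR_w=\emptyset$, then \eqref{eq:kscl} and Cauchy--Schwarz give $H_n\to0$, so $\theta=0$. Assume now that $\cR_w\ne\emptyset$. Apply Lemma~\ref{lem:part} to $S_N=\Z^3\cap[-N,N]^3$. Along a further subsequence, the bounded functions $\int_{A_V}|v|^2h_n\,dv$ have weak-$*$ limits $\theta_V^N$. The estimate on $(h_n)_-$ shows that
\[
\theta^N_V\ge0,\qquad\sum_V\theta^N_V=\theta .
\]
Let $\chi\in C_c^1(0,\cT)$ and $e_k(x)=e^{-2\pi ik\cdot x}$. Testing the equation for $h_n$ gives, for almost every $v$,
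\begin{equation}\label{eq:test}
(1+2\pi ik\cdot v)\int_Q\chi e_kh_n\,dt\,dx=\int_Qe_k\big(\chi\,\Rp(f_n)+\chi'h_n\big)\,dt\,dx .
\end{equation}
After multiplication by $w$, the right side tends to zero in $L^2_v$. Multiply \eqref{eq:test} by $|v|^2/(1+2\pi ik\cdot v)$ and integrate over $A_V$. Cauchy--Schwarz and \eqref{eq:part} yield
\begin{equation}\label{eq:modes}
\int_Q\chi e_k\theta_V^N\,dt\,dx=0\qquad\text{for }k\in S_N\setminus V .
\end{equation}

\emph{Step 4: all frequencies.} Identify a rational subspace $V$ with the point $\mathbf 1_{V\cap\Z^3}$ of the compact metrizable space $\{0,1\}^{\Z^3}$. We claim that $\cR_w$ is closed. Suppose that $V_j\in\cR_w$ and $\mathbf 1_{V_j\cap\Z^3}\to\mathbf 1_\Lambda$, and let $V$ be the span of $\Lambda$. A basis of $V$ chosen in $\Lambda$ lies in $V_j$ for large $j$. Thus $V\subset V_j$ for large $j$, which implies both $\Lambda=V\cap\Z^3$ and $V\in\cR_w$.

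The nonnegative measures $p_N=\sum_V\dirac_V\otimes\theta_V^N\,dt\,dx$ on the compact space $\cR_w\times\overline Q$ all have second marginal $\theta\,dt\,dx$. Let $p$ be a weak limit point. It has the same marginal, and $\cR_w$ is countable. Hence
\[
p=\sum_{V\in\cR_w}\dirac_V\otimes\theta_V\,dt\,dx,\qquad\theta_V\ge0,\qquad\sum_V\theta_V=\theta .
\]
Fix $V\in\cR_w$ and $k\in\Z^3\setminus V$. The sets $U_j=\{W\in\cR_w:W\cap S_j=V\cap S_j\}$ are both open and closed, and they decrease to $\{V\}$. If $k\in S_j$, then no element of $U_j$ contains $k$. By \eqref{eq:modes}, $\int\mathbf 1_{U_j}\chi e_k\,dp_N=0$ for $N\ge j$. Letting $N\to\infty$ and then $j\to\infty$ gives $\int_Q\chi e_k\theta_V=0$. So $\theta_V$ has spectrum in $V$, and $\theta\in\cC_w$.

The last assertion of the theorem now follows from Theorem~\ref{thm:real}.
\end{proof}

\begin{Remark}[On the boundary penalty]\label{rem:bc}
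Theorem~\ref{thm:class} also holds for nonperiodic approximations on $[0,1]^3$ when the loss contains the term $\sum_i\|v_iw^2b_i\|_{L^2}^2$ of \cite{KSCL}. Here $b_i$ is the mismatch between the faces $x_i=1$ and $x_i=0$. Along a characteristic, $h$ then jumps by $\pm b_i$ at each of at most $1+\cT|v_i|$ crossings. The squared weighted norm of this contribution is at most
\[
\int(1+\cT|v_i|)|v_i|w^2b_i^2\le\|v_iw^2b_i\|_{L^2}\|b_i\|_{L^2}+\cT\|v_iw^2b_i\|_{L^2}^2 .
\]
This tends to zero, because $\|b_i\|_{L^2}\le2M\sqrt\cT$. The right side of \eqref{eq:test} gains integrals of $v_ib_i$ over the faces, which also tend to zero in the weighted norm. The rest of the proof is unchanged.
\end{Remark}

\begin{corollary}[Reliable weights]
Every vanishing sequence converges to $f$ in $L^2_{x,v}$ at every time if and only if \eqref{eq:kscl} holds.
\end{corollary}

\begin{proof}
If \eqref{eq:kscl} holds, then $\cC_w=\{0\}$. Otherwise $\cC_w$ contains the constant $1$. Apply Theorems~\ref{thm:class} and~\ref{thm:real}, respectively.
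\end{proof}

For $d=0,1,2,3$, let $\cC^d$ be the cone defined like $\cC_w$, but using all rational subspaces of dimension at most $d$. Thus $\cC^0$ consists of functions of time, $\cC^1$ of sums of nonnegative plane waves, and $\cC^3$ of all bounded nonnegative functions.

\begin{corollary}[Radial weights]\label{cor:radial}
Let $w=w(|v|)$, and put
\[
(q_0,q_1,q_2,q_3)(r)=(r^6,\ r^5,\ r^4\log r,\ r^4).
\]
Then $\cC_w=\cC^d$, where $d$ is the largest index with $\int_2^\infty q_d(r)w(r)^{-2}dr=\infty$. If there is no such index, then $\cC_w=\{0\}$. The four cones $\cC^d$ are distinct.
\end{corollary}

\begin{proof}
For $\dim V=0,1,2,3$, the average of $\jb{P_Vv}^{-2}$ over the sphere $|v|=r$ equals
\[
1,\qquad\int_0^1\frac{dz}{1+r^2z^2},\qquad\int_0^1\frac{dz}{1+r^2(1-z^2)},\qquad\frac1{1+r^2},
\]
respectively. For $r\ge2$ these are comparable to $1$, $r^{-1}$, $r^{-2}\log r$ and $r^{-2}$. Inserting them in \eqref{eq:J} identifies $\cR_w$.

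The support of a nonzero element of $\cC^d$ contains a translate of a subtorus of $\Tor$ of dimension $3-d$. For $d\le2$, the indicator of $\{x_1^2+\dots+x_{d+1}^2<1/16\}$ therefore lies in $\cC^{d+1}\setminus\cC^d$.
\end{proof}

This proves the table in the introduction. The cone $\cC^2$ does not occur for a pure power, but it occurs for $w=\jb v^{5/2}\log(e+|v|)$.

\begin{Remark}[On the threshold $5/2$]
Every real trigonometric polynomial belongs to $\cC^1$ after a large constant is added. The threshold $5/2$ thus cannot be seen by testing Fourier modes one at a time: it comes from positivity. For example, a source confined to a small ball is undetected exactly when $\beta\le5/2$, and one confined to a thin slab $\{|x_1|<r\}$ exactly when $\beta\le3$.
\end{Remark}

In the two extreme regimes we can list all limits, including those with oscillating temperatures.

\begin{corollary}[All limits]
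Let $w$ be radial, and let $d$ be as in Corollary~\ref{cor:radial}. If $d=3$, as for the standard loss, then the limits of vanishing sequences are exactly the solutions $g_\nu$ of \eqref{eq:heated}. If $d=0$, they are exactly the $g_\nu$ with $\nu$ independent of $x$.
\end{corollary}

\begin{proof}
Each such $\nu$ is generated by functions $\theta^j\in\cC_w$ with values in $[0,\Theta]$. Theorem~\ref{thm:real} provides a vanishing sequence $(f_j)$ with $m_{f_j}-m_{g_{\theta^j}}-\theta^j\ee\to0$ in $L^2(Q)$. In the notation of the proof of Theorem~\ref{thm:class}, \eqref{eq:lip} gives $m_{G_j}-m_{g_{\theta^j}}\to0$, and hence $H_j-\theta^j\to0$ in $L^2(Q)$. So $H_j$ generates $\nu$. By Steps 1 and 2 of that proof, a subsequence converges to $g_\nu$.

It remains to show that $d=0$ forces $\nu$ to be independent of $x$. We use the velocity averaging argument of \cite{GLPS}. The integral of $|v|^4w^{-2}$ over any affine plane is at most $2\pi\int_0^\infty r^5w^{-2}dr<\infty$. Thus
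\[
\int\frac{|v|^4\,dv}{w^2\jb{\tau+2\pi k\cdot v}^2}\le\frac C{|k|}\qquad(\tau\in\R,\ k\in\Z^3\setminus\{0\}).
\]
For $\chi\in C_c^1(0,\cT)$, take the Fourier transform in $(t,x)$ of
\[
(\partial_t+v\cdot\nabla_x+1)(\chi h_n)=\chi\,\Rp(f_n)+\chi'h_n .
\]
Cauchy--Schwarz in $v$ and Plancherel's theorem give $\chi\,(H_n-\int_{\Tor}H_n\,dx)\to0$ in $L^2(Q)$. Hence $\nu$ is generated by functions of $t$ alone.
\end{proof}

\section{Terminal Energy Constraint and Stability Analysis}

By \eqref{eq:balance}, every spurious limit has too much energy at the terminal time. One scalar inequality therefore excludes all of them, with no weight. We now make this quantitative. Set
\[
\sigma=\eta+\delta|\log\delta|^{7/4},\qquad0<\delta\le1/2,\quad\eta\ge0 .
\]

\begin{theorem}[Stability estimate]\label{thm:energy}
Let $\tilde f\in\cX_M$ satisfy
\begin{equation}\label{eq:hyp}
\cL_1(\tilde f)\le\delta^2,\qquad\cE(\tilde f(\cT))\le\cE(f_0)+\eta .
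\end{equation}
Then, with $C=C(M,\cT,A_0,a_0,c_0)$,
\[
\|\jb v^2(\tilde f-f)\|_{L^1_{t,x,v}}\le C\sigma,\qquad\sup_{t\le\cT}\|(\tilde f-f)(t)\|\le C\sigma^{5/8}.
\]
\end{theorem}

\begin{proof}
Write $\tilde f=G+h$ as in Lemma~\ref{lem:split}. Since $\cM[\tilde f]$ and $\tilde f$ have the same energy, $\frac d{dt}\cE(G)=\cE(\tilde f)-\cE(G)=\cE(h)$. Therefore
\[
\cE(h(\cT))+\int_0^\cT\cE(h(t))\,dt=\cE(\tilde f(\cT))-\cE(f_0)\le\eta .
\]
We have $|h|=h+2h_-$, and $\cE(h_-(t))\le C\sigma$ for every $t$. It follows that $\int_0^\cT\cE(|h|)\,dt\le C\sigma$. Using $\|h(t)\|\le C\delta$ on $\{|v|\le1\}$, we obtain $\|\jb v^2h\|_{L^1_{t,x,v}}\le C\sigma$.

Let $a=|m_{\tilde f}-m_f|$, which is bounded. Since $G-f=\cD[0,\cM[\tilde f]-\cM[f]]$, estimate \eqref{eq:lip} gives
\begin{equation}\label{eq:Gf}
|(G-f)(t)|\le CX_ta .
\end{equation}
Hence $y(t)=\|\jb v^2(G-f)(t)\|_{L^1_{x,v}}$ satisfies
\[
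y(t)\le C\int_0^t\|a(s)\|_{L^1_x}\,ds\le C\sigma+C\int_0^ty(s)\,ds .
\]
Gr\"onwall's inequality gives $y\le C\sigma$. This proves the first estimate and shows that $\|a\|_{L^1(Q)}\le C\sigma$. By \eqref{eq:Gf} and Lemma~\ref{lem:xray}, $\|(G-f)(t)\|\le C\sigma^{5/8}$. Finally, $\|h(t)\|\le C\delta\le C\sigma^{5/8}$.
\end{proof}

Neither the exponent $5/8$ nor the power of the logarithm can be improved, even at equilibrium.

\begin{proposition}[Optimality]\label{prop:sharp}
Let $f_0=f=\mu:=(2\pi)^{-3/2}e^{-|v|^2/2}$. There are $M$ and $c>0$, depending only on $\cT$, with the following property. For all sufficiently small $\delta>0$ and $\eta\ge0$, some $\tilde f\in\cX_M$ satisfies \eqref{eq:hyp} and
\[
\|\jb v^2(\tilde f-\mu)\|_{L^1_{t,x,v}}\ge c\sigma,\qquad\sup_{t\le\cT}\|\tilde f(t)-\mu\|\ge c\sigma^{5/8}.
\]
\end{proposition}

\begin{proof}
We remove energy from the initial tail and return it through a concentrated source. Let $B_R$ denote the ball of radius $R$ about the origin, and put
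\[
R=|\log\delta|^{1/2},\qquad\zeta(v)=\tfrac\delta2|B_R|^{-1/2}\mathbf 1_{B_R}(v),\qquad\theta(t,x)=3\cdot\mathbf 1_{(0,r)\times B_{2r}}(t,x).
\]
Then $\|\zeta\|=\delta/2$, and $\cE(\zeta)$ is a fixed multiple of $\delta|\log\delta|^{7/4}$. For small $\delta$ we have $\zeta\le\mu/2$, because $\mu\ge(2\pi)^{-3/2}\delta^{1/2}$ on $B_R$. Choose $r$ by
\[
\int_Q\theta=32\pi r^4=\tfrac12\big(\eta+\cE(\zeta)\big).
\]
Thus $r^4$ is comparable to $\sigma$, and $r<\min(\cT,1/4)$ when $\sigma$ is small.

The datum $\mu-\zeta$ satisfies \eqref{eq:data} with absolute constants. Let $g$ be the heated solution with this datum and with $\nu=\dirac_\theta$. Let $f_n\in\cX_M$ be the corresponding approximations from Theorem~\ref{thm:real}, with $w=1$. Measured against the datum $\mu$, their losses tend to $\delta^2/4$. By \eqref{eq:balance},
\[
\cE(f_n(\cT))-\cE(\mu)\to\tfrac12\big(\eta-\cE(\zeta)\big)<\eta .
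\]
So $f_n$ satisfies \eqref{eq:hyp} for large $n$.

Since $f_n\to g$ and $E_{f_n}\to E_g+\theta$ in $L^2$, we have for every $L$
\[
\int_Q\int_{|v|>L}|v|^2(f_n-\mu)\longrightarrow\int_Q\theta+\int_Q\int_{|v|>L}|v|^2(g-\mu).
\]
Taking $L$ large proves the first lower bound for $\tilde f=f_n$ with $n$ large.

For the second, note that $g-\mu=\cD[-\zeta,\cM(m_g+\theta\ee)-\mu]$. By \eqref{eq:lip}, the function $z(t)=\|m_g(t)-m_\mu\|_{L^2_x}$ satisfies $z(t)\le C\sigma+C\int_0^t(z(s)+r^{3/2})\,ds$. Hence $z\le Cr^{5/2}$ on $[0,r]$, and
\[
\big\|g(r)-\mu-\cD[0,\cM(m_\mu+\theta\ee)-\mu](r)\big\|\le\delta+Cr^{7/2}\le Cr^{7/2}.
\]
For $|x|<r$ and $|v|<1$, the backward characteristic from time $r$ stays in $B_{2r}$. There the Duhamel term equals $(1-e^{-r})(\mu_2-\mu)(v)$, where $\mu_2$ is the centred Maxwellian of density $1$ and temperature $2$. Its norm is therefore at least $cr^{5/2}$. For small $\sigma$ we conclude that $\|g(r)-\mu\|\ge c\sigma^{5/8}$. Since $f_n(r)\to g(r)$ in $L^2$, the second lower bound follows.
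\end{proof}

\section{Conclusion}

Within the ansatz space, a vanishing weighted $L^2$ loss enforces the BGK model up to spurious heating. The possible heat sources are determined by the integrals $J_V(w)$, of which the condition of \cite{KSCL} is the case $V=\{0\}$. Because the sources are nonnegative, one upper bound on the terminal energy removes them all, at the optimal rates of Theorem~\ref{thm:energy}.

These results concern the continuous loss on the whole velocity space at a fixed Knudsen number. They do not say which source a given optimizer will produce. For general weights, including $5/2<\beta\le3$, we have classified all heat sources and all limits with convergent temperatures. We have not determined which oscillating families $\nu$ can accompany a given source in those cases.

\begin{thebibliography}{99}

\bibitem{AM} N.~Anantharaman and F.~Maci\`a. Semiclassical measures for the Schr\"odinger equation on the torus. \emph{J. Eur. Math. Soc.}, 16:1253--1288, 2014.

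\bibitem{BGK} P.~L. Bhatnagar, E.~P. Gross, and M.~Krook. A model for collision processes in gases. I. \emph{Phys. Rev.}, 94:511--525, 1954.

\bibitem{GLPS} F.~Golse, P.-L. Lions, B.~Perthame, and R.~Sentis. Regularity of the moments of the solution of a transport equation. \emph{J. Funct. Anal.}, 76:110--125, 1988.

\bibitem{Hey} D.~Heydecker. Large deviations of Kac's conservative particle system and energy non-conserving solutions to the Boltzmann equation: a counterexample to the predicted rate function. arXiv:2103.14550, 2021.

\bibitem{HS} H.~J. Hwang and H.~Son. Lagrangian dual framework for conservative neural network solutions of kinetic equations. arXiv:2106.12147, 2021.

\bibitem{KSCL} G.~Ko, S.-J. Son, S.~Y. Cho, and M.-S. Lee. A theory-guided weighted $L^2$ loss for solving the BGK model via physics-informed neural networks. arXiv:2604.04971, 2026.

\bibitem{Lee} M.-S. Lee. When and why can integral constraints improve the accuracy of physics-informed neural networks? arXiv:2611.25515, 2026.

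\bibitem{LW} X.~Lu and B.~Wennberg. Solutions with increasing energy for the spatially homogeneous Boltzmann equation. \emph{Nonlinear Anal. Real World Appl.}, 3:243--258, 2002.

\bibitem{MW} S.~Mischler and B.~Wennberg. On the spatially homogeneous Boltzmann equation. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 16:467--501, 1999.

\bibitem{Oh} J.~Oh, S.~Y. Cho, S.-B. Yun, E.~Park, and Y.~Hong. Separable physics-informed neural networks for solving the BGK model of the Boltzmann equation. \emph{SIAM J. Sci. Comput.}, 47:C451--C474, 2025.

\bibitem{PP} B.~Perthame and M.~Pulvirenti. Weighted $L^\infty$ bounds and uniqueness for the Boltzmann BGK model. \emph{Arch. Rational Mech. Anal.}, 125:289--295, 1993.

\bibitem{RPK} M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378:686--707, 2019.

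\bibitem{R1} E.~Roohi. Physics-informed neural networks (PINNs) for kinetic shock waves: simultaneous accuracy of lower- and higher-order moments, with and without moment supervision. arXiv:2605.29211, 2026.

\bibitem{R2} E.~Roohi. Physics-informed neural networks for strong normal shocks in kinetic relaxation models and the hard-sphere Boltzmann equation. arXiv:2611.31996, 2026.

\bibitem{Tar} L.~Tartar. Compensated compactness and applications to partial differential equations. In \emph{Nonlinear Analysis and Mechanics: Heriot-Watt Symposium, Vol. IV}, pages 136--212. Pitman, 1979.

\bibitem{Wang} C.~Wang, S.~Li, D.~He, and L.~Wang. Is $L^2$ physics informed loss always suitable for training physics informed neural network? \emph{Adv. Neural Inf. Process. Syst.}, 35:8278--8290, 2022.

\end{thebibliography}

\end{document}
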